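# Nearly Tight Iteration Bounds for Deterministic Evolution Strategies with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies (NES) maximize the Gaussian smoothing $F_\sigma$ of a fitness function $F$ on $\mathbb R^d$. For $|F|\le B$, Gao et al. bound the number of iterations needed for $\varepsilon$-stationarity by $O(d\Lambda^2)$, where $\Lambda=B/(\sigma\varepsilon)$. We ask how far any deterministic update rule can lower this number, when each iteration reveals the exact value and gradient of $F_\sigma$ and the returned policy must be no worse than the initial one. We give a method that needs $\tilde O(\Lambda^{23/15})$ iterations in every dimension. We prove that $\tilde\Omega(\Lambda^{53/35})$ are necessary for the unconstrained problem in high dimension. The optimal exponent thus lies between $1.514$ and $1.534$, below the exponent $5/3$ that is optimal under the usual higher-order smoothness assumptions. For a larger class, defined by Frobenius bounds on the Hessian and its variation and a bound on the fourth derivative, we show that $23/15$ is the exact deterministic exponent.

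## 1 Introduction

Evolution Strategies are attractive in reinforcement learning because their rollouts run in parallel [Wierstra et al., 2014; Salimans et al., 2017]. With enough workers, training time is set by the number of iterations. Gao et al. [2024] analyze NES, with and without hard-thresholding, for bounded and possibly discontinuous fitness functions. Their iteration bound is $O(d\Lambda^2)$.

However, their analysis uses only the Lipschitz continuity of $\nabla F_\sigma$. Since $F_\sigma$ has bounded derivatives of every order, the accelerated method of Carmon et al. [2017] already achieves $\tilde O(\Lambda^{5/3})$. This looks final: under any fixed finite list of operator-norm bounds on derivatives, the exponent $5/3$ cannot be improved [Zhang et al., 2026]. But the hard functions behind that result need not be Gaussian smoothings of bounded functions.

This work locates the exponent for such smoothings to within $2/105$. Our model consists of deterministic methods that query exact values and gradients of $F_\sigma$.

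- **Upper bound.** $\tilde O(\Lambda^{23/15})$ queries suffice, in any dimension, to find an $\varepsilon$-stationary policy that is no worse than the initial one (Theorem 1).
- **Lower bound.** In high dimension and without a sparsity constraint, this task needs $\tilde\Omega(\Lambda^{53/35})$ queries, even if the output may lose $B/64$ in fitness (Theorem 2).
- **An exact exponent.** On the class of all functions satisfying the inequalities used in our upper bound, the exponent is exactly $23/15$, with no condition on the output's value (Theorem 3).

Both directions rest on the fact that Gaussian smoothing bounds derivatives in *Frobenius* norm. Near any policy, only a few directions have high curvature, and a method can learn them. A hard instance must therefore keep switching old directions off and new ones on.

## 2 Preliminaries

**Gaussian smoothing.** Write $\mathcal Gh(x)=\mathbb E\,h(x+\xi)$ with $\xi\sim\mathcal N(0,I)$, and $F_\sigma(\theta)=\mathbb E\,F(\theta+\sigma\xi)$. The Frobenius norm $\|\cdot\|_F$ of a tensor is the Euclidean norm of its entries. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega$ hide logarithmic factors.

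## 3 Policy Search with Exact Gradients

### 3.1 The objective function

**Fitness score.** The fitness $F(\theta)$ is the expected return of the policy with parameters $\theta$. Every bounded measurable $F$ occurs, for instance in a one-step problem whose action is $\theta$. Starting from $0$, we seek $\theta$ with
$$\|\nabla F_\sigma(\theta)\|\le\varepsilon,\qquad F_\sigma(\theta)\ge F_\sigma(0).\tag{1}$$
Any ascent method meets the second condition.

**Exact gradients.** As the population grows, its mean return and its NES gradient estimate converge to $F_\sigma(\theta)$ and $\nabla F_\sigma(\theta)$. We therefore count as one iteration a *query* of this pair at a chosen $\theta$. A deterministic method chooses its queries and output as arbitrary functions of earlier answers. This covers momentum, Adam, line searches and quasi-Newton updates. It excludes methods that change the sampling covariance or reweight individual rollouts.

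### 3.2 Our proposal: NES with a learned Hessian

**The method.** We run an accelerated proximal method, computing each proximal step from a matrix $A$ that estimates the Hessian. A step that mispredicts the next gradient is rejected and used to correct $A$. When the iterates reveal nonconvexity, we exploit it along a line.

**Relation to earlier work.** Running acceleration until it certifies nonconvexity, and exploiting the certificate through third-order smoothness, is due to Carmon et al. [2017]. The acceptance test follows Monteiro and Svaiter [2013]. Jiang and Mokhtari [2023] combine that test with online Hessian learning for convex problems, and Jiang et al. [2025] obtain the nonconvex rate $O(d^{1/4}\varepsilon^{-13/8})$ by Hessian learning. Liu et al. [2023] exploit Schatten-norm bounds on the Hessian. Our rate comes from charging all rejections to the distance travelled, which Frobenius bounds permit at no cost in $d$.

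The lower bounds use the zero-chains, resisting rotations and quartic potentials of Carmon et al. [2020; 2021]. Separating nonlinear coordinates by long quadratic stretches is in the spirit of Zhou's [2026] block chains. We add gates that keep one block active at a time, and a way to clip the function that preserves the chain exactly under smoothing.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** $F$ is measurable and $|F|\le B$.

We minimize $f(x)=-F_\sigma(\sigma x)/B$ to gradient accuracy $\epsilon=1/\Lambda$. This $f$ is $\mathcal G$ of a function bounded by $1$.

### 4.2 Smoothness

Let $\mathcal H$ be the class of $C^4$ functions such that, for all $x,y$ and unit vectors $v$,
$$f(0)-\inf f\le2,\qquad \|\nabla^2f\|_F\le2,\qquad |\partial_v^4f|\le5,$$
$$\|\nabla^2f(x)-\nabla^2f(y)\|_F\le3\|x-y\|.$$

**Lemma 1.** *For bounded measurable $h$, we have $\|\nabla^j\mathcal Gh\|_F^2\le j!\,\mathcal G[h^2]$. In particular, Assumption 1 implies $f\in\mathcal H$.*

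This is a standard consequence of Hermite orthogonality. All proofs are in the Appendix.

Lemma 1 removes $d$ from the smoothness constant of Gao et al. Lowering the exponent $2$ requires a different update rule.

**Example 1.** Let $d=B=\sigma=1$, let $\varepsilon$ be small, and run exact NES with a fixed learning rate $\alpha$. If $\alpha\ge2\pi\sqrt e$, take $F=t\sin\theta$, with $t\in[1/2,1]$ chosen so that $\alpha t/\sqrt e\in2\pi\mathbb Z$. The gradient is then $t/\sqrt e$ at every iterate. Otherwise take $F=\sin(4\varepsilon\theta)$. Steps have length $O(\varepsilon)$, and the gradient exceeds $\varepsilon$ on $|\theta|\le1/(4\varepsilon)$. So $\Omega(\varepsilon^{-2})$ iterations are needed.

### 4.3 Error of the Hessian estimator

For $\epsilon\le1/20$, set
$$r=(\epsilon/10368)^{1/3},\quad \mu=2592r^2,\quad\lambda=120r^{4/5},$$
$$\tau=\tfrac12\sqrt{\mu/\lambda},\quad\Delta=\tfrac12\mu r^2,\quad J=\lceil\tau^{-1}\ln(65/\epsilon^2)\rceil.$$
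Then $\epsilon=4\mu r$, $\mu\le\min\{1,\lambda\}$ and $\lambda\ge120r$. Call $(u,y)$ a *witness* if
$$f(u)<f(y)+\langle\nabla f(y),u-y\rangle-\tfrac\mu2\|u-y\|^2.$$
Let $\mathrm{Escape}(u,y)$ be the point of least $f$ among $u+t\frac{y-u}{\|y-u\|}$, for $t\in\{\pm18r,\pm36r\}$.

> **Algorithm 1.** Start with anchor $a=0$ and $A=0$. The matrix $A$ is kept between epochs.
>
> **Epoch.** Put $f_a=f+\mu\|\cdot-a\|^2$ and $y_0=v_0=a$. For $j=1,\dots,J$:
>
> 1. Set $z=(1-\tau)y_{j-1}+\tau v_{j-1}$.
> 2. Let $h$ minimize $\langle\nabla f_a(z),h\rangle+\frac12h^\top(A+(2\mu+\lambda)I)h$ over $\|h\|\le4r$. Put $e=\nabla f(z+h)-\nabla f(z)-Ah$.
> 3. If $\|e\|>\frac\lambda2\|h\|$, *reject*: add $(eh^\top+he^\top)/(2\|h\|^2)$ to $A$, project onto $\{\|A\|_F\le2\}$, and return to step 2.
> 4. Set $y_j=z+h$. If $(u,y_j)$ is a witness for some $u\in\{a,y_{j-1}\}$, start a new epoch at $\mathrm{Escape}(u,y_j)$. Otherwise, if $f(y_j)\le f(a)-\Delta$, start a new epoch at $y_j$.
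> 5. Set $g_j=\nabla f_a(y_j)$ and $v_j=(1-\tau)v_{j-1}+\tau(y_j-g_j/\mu)$.
>
> **After the loop.** If $\|\nabla f(y_J)\|\le\epsilon$, return $y_J$. Otherwise put $u=y_J-\frac\epsilon8g_J/\|g_J\|$, find a witness $(u,y_j)$, and start a new epoch at $\mathrm{Escape}(u,y_j)$.

**Lemma 2.** *Let $f\in\mathcal H$ and $\|z-a\|\le r$. Each rejection lowers $\|\nabla^2f(a)-A\|_F^2$ by at least $\lambda^2/8$.*

### 4.4 Convergence rate

**Lemma 3.** *If $f\in\mathcal H$ and $(u,y)$ is a witness with $\|u-y\|\le6r$, then $f(\mathrm{Escape}(u,y))\le f(u)-\Delta$.*

**Theorem 1.** *For $f\in\mathcal H$ and $\epsilon\le1/20$, Algorithm 1 returns $y$ with $\|\nabla f(y)\|\le\epsilon$ and $f(y)\le f(0)$ after $O(\epsilon^{-23/15}\ln(1/\epsilon))$ exact queries. Thus, under Assumption 1 and for $\Lambda\ge20$, it solves (1) in $O(\Lambda^{23/15}\ln\Lambda)$ queries.*

**Remark 1 (Sparsity).** The same bound holds for the Fréchet stationarity criterion of Gao et al. under $\|\theta\|_0\le k$. Run the algorithm on any $k$ coordinates with accuracy $\epsilon/2$, then perturb zero entries among them slightly. At a point with exactly $k$ nonzero entries, the Fréchet residual is the norm of the gradient on the support. This does not select relevant features, which that criterion does not require.

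## 5 Lower Bounds

**Theorem 2.** *Let $\Lambda$ be sufficiently large and $d\ge\Lambda^{53/35}$. For every deterministic method making at most $c(\Lambda/\ln^6\Lambda)^{53/35}$ exact queries, there is an $F$ on $\mathbb R^d$ satisfying Assumption 1 on which its output $\theta$ has*
$$\|\nabla F_\sigma(\theta)\|>\varepsilon\quad\text{or}\quad F_\sigma(\theta)<F_\sigma(0)-B/64.$$

**Theorem 3.** *Let $\epsilon$ be sufficiently small and $d\ge\epsilon^{-23/15}$. For every deterministic method making at most $c(\epsilon\ln^6(1/\epsilon))^{-23/15}$ exact queries, there is an $f\in\mathcal H$ on $\mathbb R^d$ whose gradient at the output has norm greater than $\epsilon$.*

### 5.1 The hard instance

One construction proves both theorems. Let $n$ be a large even integer, and take

| | $K$ | $M$ | $S$ | $SKM$ |
|---|---|---|---|---|
| Case I (Theorem 2) | $n^{10}$ | $n^8$ | $n^{35}$ | $n^{53}$ |
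| Case II (Theorem 3) | $n^5$ | $n^3$ | $n^{15}$ | $n^{23}$ |

Put $W=\ln n$, $\phi=1/(SW^5)$ and $\kappa=\phi\sqrt K/W$. The symbol $\nu$ denotes a *negligible* quantity: one that is $O(n^{-m})$ for every fixed $m$, uniformly in all other variables.

**Blocks.** A block has path coordinates $x_0,\dots,x_{KM}$ and auxiliary coordinates $x'_0,\dots,x'_K$. Put $w_l=Kx_l$ if $M$ divides $l$, and $w_l=K\sqrt M\,x_l$ otherwise. Let $s_j=w_{jM}$ and $\zeta_j=s_j+\mathrm iKx'_j$. Define
$$P_1=\frac{\phi M}{2K}\sum_{l\text{ even}}(w_l-w_{l+1})^2,\qquad P_2=\frac{\phi M}{2K}\sum_{l\text{ odd}}(w_l-w_{l+1})^2,$$
where $0\le l<KM$, and
$$P_3=\frac\phi K\sum_{j=0}^K\Big(\tfrac12|\zeta_j|^2-2\,\mathrm{Re}\,\zeta_j^3+\tfrac34|\zeta_j|^4\Big),$$
$$\ell_{\rm in}=\frac\phi Ks_0,\qquad\ell_{\rm out}=\frac\phi{10K}\sum_{j>K/2}s_j.$$
A signal enters through $\ell_{\rm in}$. It takes $M$ queries to pass from $s_j$ to $s_{j+1}$, where $P_3$ restores its strength. The auxiliary coordinates give the cubic term a threefold symmetry that survives clipping.

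We use $S$ blocks $x=(x^1,\dots,x^S)$ and put $P_0=\frac\kappa2\|x\|^2$.

**Clipping.** Fix a smooth odd function $\Psi$ with $0\le\Psi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. For a polynomial $P$, let $\tilde P$ be the unique polynomial with $\mathcal G\tilde P=P$. By uniqueness, $\tilde P$ inherits the orthogonal symmetries of $P$.

- In Case I, put $\hat P_m=\mathcal G[\Psi(\tilde P_m)]$ for $0\le m\le3$, and $\hat\ell=\mathcal G[\Psi(200\ell)]/200$ for both linear forms.
- In Case II, put $\hat P_0=P_0$, $\hat P_m=\Psi(P_m)$ for $1\le m\le3$, and $\hat\ell=\Psi(200\ell)/200$.

Let $G=\hat P_1+\hat P_2+\hat P_3-\hat\ell_{\rm in}$.

**Gates.** On the real line, define
$$q=\mathcal G[\mathbf 1_{|z|\le3W}],\qquad p=q(0)-q,\qquad b=\mathcal G\big[\tfrac z{3W}\mathbf 1_{|z|\le3W}\big].$$
Let $\rho_0=\mathcal G\big[\int_0^z\mathbf 1_{W\le|t|\le5W}\,dt\big]$ and $\rho(z)=\rho_0(z)-\rho_0'(0)\sin z$. Note that $\rho_0'(0)$ is negligible. With gate coordinates $z_1,\dots,z_S$ and the convention $p(z_0)=1$, the hard loss is
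$$\mathcal L(x,z)=\hat P_0(x)-\phi W^2\sum_{i=1}^S\rho(z_i)+\sum_{i=1}^Sp(z_{i-1})\Big[q(z_i)G(x^i)-b(z_i)\hat\ell_{\rm out}(x^i)\Big]\prod_{j>i}q(z_j).\tag{2}$$
Block $i$ pushes on $z_i$. Once $z_i$ is large, block $i$ switches off and block $i+1$ switches on.

### 5.2 Properties of the instance

**Lemma 4.** *In Case I, $\mathcal L$ is $\mathcal G$ of a function bounded by $16$. In Case II, $\mathcal L/C\in\mathcal H$.*

Arrange the coordinates in *levels* $1,2,\dots$, block after block. In block $i$, each of $x^i_0,\dots,x^i_{KM/2}$ forms its own level. The remaining path coordinates and $z_i$ together form the next level. Auxiliary coordinates belong to no level. There are more than $SKM/2$ levels.

**Lemma 5.** *If a point is supported on levels at most $t$, where $t\ge0$, then $\nabla\mathcal L$ there is supported on levels at most $t+1$.*

**Lemma 6.** *Suppose $z_S$ and all auxiliary coordinates vanish. In Case I, suppose also that $\mathcal L(x,z)\le\mathcal L(0)+1/4$. Then $\|\nabla\mathcal L(x,z)\|>\phi/(100W)$.*

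**Remark 2 (The remaining gap).** The Frobenius bound on the Hessian imposes $K^{3/2}M^{5/2}\le S$ in both cases. The bound on the fourth derivative imposes $K^3\le S$ in operator norm, but $K^{7/2}\le S$ in Frobenius norm. By Theorem 3, any improvement of the exponent $23/15$ must use a property of Gaussian smoothing beyond membership in $\mathcal H$.

## 6 Conclusion

For deterministic rules with exact gradients, the dimension-free exponent of task (1) lies in $[53/35,\,23/15]$. On the class $\mathcal H$ it equals $23/15$. We have not closed the first interval. Our lower bounds also leave open randomized rules and, for bounded fitness, outputs much worse than the initial policy.

## A Appendix

### A.1 Proof of Lemma 1

Differentiating the Gaussian density gives $\partial^\alpha\mathcal Gh(x)=\mathbb E[h(x+\xi)\mathrm{He}_\alpha(\xi)]$ for every multi-index $\alpha$. The Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal. By Bessel's inequality,
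$$\|\nabla^j\mathcal Gh\|_F^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}(\partial^\alpha\mathcal Gh)^2\le j!\,\mathcal G[h^2].$$
Finally, $\sqrt2\le2$, $\sqrt6\le3$ and $\sqrt{24}\le5$. ∎

### A.2 Proof of Lemma 2

Let $H=\nabla^2f(a)$, $\bar h=h/\|h\|$ and $\bar e=e/\|h\|$. The segment $[z,z+h]$ lies within $5r$ of $a$, so $\|(H-A)\bar h-\bar e\|\le15r$. The correction $N=(\bar e\bar h^\top+\bar h\bar e^\top)/2$ satisfies $\|N\|_F\le\|\bar e\|$ and $\langle H-A,N\rangle=\bar e^\top(H-A)\bar h$. Hence
$$\|H-A-N\|_F^2\le\|H-A\|_F^2-\|\bar e\|^2+30r\|\bar e\|.$$
Since $\|\bar e\|>\lambda/2\ge60r$, the decrease is at least $\lambda^2/8$. Projecting onto a ball that contains $H$ does not increase the distance to $H$. ∎

### A.3 Proof of Lemma 3

Put $\eta=18r$, so that $\mu=8\eta^2$. Write
$$\varphi(t)=f\big(u+t\tfrac{y-u}{\|y-u\|}\big)-f(u)=c_1t+c_2t^2+c_3t^3+R(t),$$
where $|R(t)|\le5t^4/24$ and $|R''(t)|\le5t^2/2$. The witness inequality gives $t_0\in[0,\eta/3]$ with $\varphi''(t_0)<-\mu$.

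Suppose $\varphi\ge-\mu\eta^2/2$ at $\pm\eta$ and $\pm2\eta$. At these points the cubic part is at least $-D$, where $D=\mu\eta^2/2+\frac{10}3\eta^4$. Thus
$$|c_1\eta+c_3\eta^3|\le c_2\eta^2+D,\qquad|2c_1\eta+8c_3\eta^3|\le4c_2\eta^2+D.$$
Eliminating $c_1$ gives $2|c_3|\eta\le2c_2+D/\eta^2$. Therefore
$$\varphi''(t_0)\ge2c_2-2|c_3|\eta-\tfrac5{18}\eta^2\ge-\tfrac\mu2-4\eta^2=-\mu,$$
a contradiction. So one of the four values is below $-\mu\eta^2/2\le-\Delta$. ∎

### A.4 Proof of Theorem 1

Within an epoch, define $\psi_0(x)=f(a)+\frac\mu2\|x-a\|^2$ and
$$m_j(x)=f_a(y_j)+\langle g_j,x-y_j\rangle+\tfrac\mu2\|x-y_j\|^2,\qquad\psi_j=(1-\tau)\psi_{j-1}+\tau m_j.$$
Then $\psi_j(x)=\min\psi_j+\frac\mu2\|x-v_j\|^2$. Also, $(u,y_j)$ is a witness exactly when $m_j(u)>f_a(u)$.

**Invariant.** We claim that for $j=0$, and after each completed pass $j$,
$$f_a(y_j)\le\min\psi_j,\qquad\psi_j(a)\le f(a),\qquad\|y_j-a\|,\ \|v_j-a\|\le r.\tag{3}$$
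This is clear for $j=0$. Assume it for $j-1$, so that $\|z-a\|\le r$. By Lemma 2, some step is eventually accepted. The optimality condition in step 2 gives $g_j=-\lambda'h+e$ with $\lambda'\ge\lambda$, and $\lambda'=\lambda$ if $\|h\|<4r$.

Suppose the pass is completed. Then $m_j\le f_a$ at $a$ and at $y_{j-1}$, which gives $\psi_j(a)\le f(a)$. If $\|h\|=4r$, then
$$f(a)-f_a(y_j)\ge\langle g_j,a-y_j\rangle\ge\tfrac{\lambda'}2\|h\|^2-\tfrac{3\lambda'}2\|h\|r=2\lambda'r^2\ge\Delta,$$
and the epoch would have ended. So $\lambda'=\lambda$. Squaring $\|g_j+\lambda h\|\le\lambda\|h\|$ gives $-\langle g_j,h\rangle\ge\|g_j\|^2/(2\lambda)$.

Using $\min\psi_{j-1}\ge f_a(y_{j-1})\ge m_j(y_{j-1})$, we get for every $x$
$$\begin{aligned}\psi_j(x)&\ge f_a(y_j)-\langle g_j,h\rangle+\tau\langle g_j,x-v_{j-1}\rangle+(1-\tau)\tfrac\mu2\|x-v_{j-1}\|^2\\&\ge f_a(y_j)+\Big(\frac1{2\lambda}-\frac{\tau^2}{2(1-\tau)\mu}\Big)\|g_j\|^2\ge f_a(y_j).\end{aligned}$$
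The first two parts of (3) now give
$$\mu\|y_j-a\|^2+\tfrac\mu2\|v_j-a\|^2\le f(a)-f(y_j)<\Delta,$$
which proves the third. They also give $f(y_j)\le f_a(y_j)\le f(a)$.

**The last witness exists.** If $\|\nabla f(y_J)\|>\epsilon$, then $\|g_J\|>\epsilon-2\mu r=\epsilon/2$. Since $f_a$ is $4$-smooth, $f_a(u)\le f_a(y_J)-\epsilon^2/32$. If no $(u,y_j)$ were a witness, then
$$f_a(y_J)\le\psi_J(u)\le f_a(u)+(1-\tau)^J\big(\psi_0(u)-f_a(u)\big)\le f_a(u)+2e^{-\tau J}.$$
This is impossible, because $2e^{-\tau J}<\epsilon^2/32$. Moreover, $\|u-a\|\le2r$ and $\|u-y_j\|\le3r$.

**Counting.** Every witness used has $f(u)\le f(a)$ and length at most $6r$. By Lemma 3, each epoch except the last lowers $f(a)$ by at least $\Delta$. So there are $O(r^{-4})$ epochs, and $O(r^{-4}J)=O(r^{-23/5}\ln(1/\epsilon))$ accepted steps.

Consecutive anchors are at most $38r$ apart, and $\|\nabla^2f(a)-A\|_F\le4$ throughout. Each change of anchor therefore raises $\|\nabla^2f(a)-A\|_F^2$ by $O(r)$. By Lemma 2, there are $O(r^{-3}/\lambda^2)=O(r^{-23/5})$ rejections in total. Each step and each change of epoch costs $O(1)$ queries, and $r=\Theta(\epsilon^{1/3})$. ∎

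### A.5 The effect of clipping

From now on, $n$ is sufficiently large. We first record three estimates.

The Hessians of $P_1$ and $P_2$ are positive semidefinite, with rank at most $KM$ and norm at most $2\phi KM^2$. The Hessian of $P_0$ is $\kappa I$, in dimension at most $2SKM$. In both cases $K^{3/2}M^{5/2}=S$ and $K^2M\le S$. So each of these three Hessians $H$ satisfies
$$\|H\|_F\le2W^{-5},\qquad\|H\|\le W^{-10}.\tag{4}$$

Put $u_j=\zeta_j/K$ and $\omega=\phi K^3\le W^{-5}$. Then $P_3$ is a sum of quartics in the separate planar variables $u_j$, with coefficients $O(\omega)$, and
$$\tfrac12\omega\sum_j|u_j|^4-C\phi\le P_3\le\omega\sum_j|u_j|^4+C\phi.\tag{5}$$

Comparing leading terms also shows that each $P\in\{P_0,\dots,P_3\}$ satisfies
$$P\ge-C\phi,\qquad\langle x,\nabla P(x)\rangle\ge P(x)-C\phi.\tag{6}$$

**Lemma 7.** *Let $P\in\{P_0,\dots,P_3\}$ and $\ell\in\{\ell_{\rm in},\ell_{\rm out}\}$.*

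*(a) If $P(x)\le1/2$, the values and gradients of $\hat P$ and $P$ at $x$ differ negligibly.*

*(b) If $P(x)>1/2$, then $\hat P(x)\ge1/3$ and $\langle x,\nabla\hat P(x)\rangle\ge-\nu\,(1+P(x))$.*

*(c) The function $\hat\ell$ is $\phi\sqrt K$-Lipschitz and $|\hat\ell|\le1/100$. If $|\ell(x)|\le1/400$, the values and gradients of $\hat\ell$ and $\ell$ at $x$ differ negligibly.*

*In Case II, all these errors are zero.*

*Proof.* Case II follows from (6) and the definition of $\Psi$. In Case I, put $X=\tilde P(x+\xi)$ and $Y=\langle x,\nabla\tilde P(x+\xi)\rangle$. Their means are $P(x)$ and $\langle x,\nabla P(x)\rangle$. We claim that
$$\operatorname{Var}X,\ \operatorname{Var}Y\le CW^{-10}(1+|P(x)|)^2.\tag{7}$$
For a quadratic, both variances are at most $\|Hx\|^2+\frac12\|H\|_F^2$, and $\|Hx\|^2\le2\|H\|P(x)$. So (4) gives (7). For $P_3$, the summands are independent, so both variances are at most
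$$C\omega^2\sum_j(1+|u_j|^6)\le C\omega^2K+C\omega^{1/2}\Big(\omega\sum_j|u_j|^4\Big)^{3/2}.$$
In Case I, $\omega^2K=W^{-10}$ and $\omega^{1/2}\le W^{-10}$. So (5) gives (7).

A polynomial $Z$ of degree at most four in Gaussian variables satisfies $\Pr(|Z|>t\|Z\|_2)\le e^{-c\sqrt t}$ for $t\ge2$ [Janson, 1997, Theorem 6.7]. By (7), the probability that $X$ or $Y$ deviates from its mean by a fixed fraction of $1+|P(x)|$ is at most $e^{-cW^{5/2}}$, which is negligible.

For (a), the variable $R=X-\Psi(X)$ vanishes unless $|X|>1$. Integrating the tail bound shows that $\mathbb ER^2$ is negligible. The two errors are $|\mathbb ER|$ and $\|\mathbb E[R\xi]\|$, and both are at most $(\mathbb ER^2)^{1/2}$. The same argument proves the last claim of (c), whose other claims are immediate.

For (b), we have $X\ge0.4$ except with negligible probability, so $\hat P(x)\ge1/3$. By (6), $\mathbb EY\ge(1+P(x))/4$, so $\Pr(Y<0)$ is negligible. Therefore
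$$\langle x,\nabla\hat P(x)\rangle=\mathbb E[\Psi'(X)Y]\ge-\big(\operatorname{Var}Y\cdot\Pr(Y<0)\big)^{1/2}\ge-\nu(1+P(x)).\qquad∎$$

### A.6 Proof of Lemma 4

Smoothing commutes with products of functions of disjoint variables. Before smoothing, each of the two gate weights on block $i$ is bounded in absolute value by
$$(\mathbf 1_{|z_{i-1}|>3W}+\nu)\prod_{j\ge i}\mathbf 1_{|z_j|\le3W},$$
where the first factor is $1$ for $i=1$. Apart from the $\nu$ terms, at most one of these bounds is nonzero. So they sum to at most $2$. The $\rho$ term in (2) is the smoothing of a function bounded by $5S\phi W^3=5W^{-2}$. In Case I, the total is thus at most $2+1+2(6+0.02)<16$.

In Case II, call $h$ *regular* if $|\partial_v^mh|$, $\|\nabla\partial_v^mh\|$ and $\|\nabla^2\partial_v^mh\|_F$ are at most $C$ for $0\le m\le2$ and $\|v\|\le1$. By (4), $P_1$ and $P_2$ obey these bounds wherever they are at most $2$.

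For $P_3$, put $a_j=\omega^{1/4}(|u_j|+1/K)$. The order-$t$ derivatives of its $j$-th summand are $O(a_j^{4-t})$ for $t\le4$. By (5), $\sum a_j^4\le C$ on $\{P_3\le2\}$. Since the summands use disjoint variables, $P_3$ obeys the same bounds there. By the chain rule, $G$ and $\hat\ell_{\rm out}$ are regular.

Thus $\mathcal L-P_0$ is the smoothing, in $z$ alone, of a function that is regular in $x$ uniformly in $z$. Apply Lemma 1 in $z$ to each entry of its $x$-derivatives and sum the squares. This shows that $\mathcal L-P_0$ is regular in $(x,z)$. Adding $P_0\ge0$, whose constant Hessian satisfies (4), gives $\mathcal L/C\in\mathcal H$. ∎

### A.7 Proof of Lemma 5

The function $\mathcal L$ is even in each auxiliary coordinate, so those partial derivatives vanish. Consider a coordinate of level at least $t+2$.

Suppose it is a path coordinate of block $i$. The term $\hat P_0$ is even in it. Each of $\hat P_1,\hat P_2$ either ignores it, or is invariant under negating it together with one path neighbor. That neighbor has level at least $t+1$, so it is zero as well. The term $\hat P_3$ either ignores it, or is invariant under rotating the corresponding $\zeta_j=0$ by $2\pi/3$. So these four terms have zero partial derivative.

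If the coordinate occurs in $\ell_{\rm in}$, then $i\ge2$ and $z_{i-1}=0$, so the block has the factor $p(0)=0$. If it occurs in $\ell_{\rm out}$, then $z_i=0$, and that term has the factor $b(0)=0$.

Suppose instead that the coordinate is $z_i$. We have $\rho'(0)=p'(0)=q'(0)=0$. The remaining contribution is a multiple of $\hat\ell_{\rm out}(x^i)$. This is zero, because the variables of $\ell_{\rm out}$ vanish and $\Psi$ is odd. ∎

### A.8 Proof of Lemma 6

Suppose that $\|\nabla\mathcal L\|\le\phi/(100W)$. Put
$$\gamma_i=p(z_{i-1})\prod_{j\ge i}q(z_j),\qquad\beta_i=b(z_i)/q(z_i),\qquad g^i=\nabla_{x^i}\mathcal L.$$
Since $0\le p\le1-q$ and $|b|\le q$, we have $\gamma_i\ge0$, $\sum\gamma_i\le1$ and $|\beta_i|\le1$. The last sum in (2) equals $\sum_i\gamma_i(G-\beta_i\hat\ell_{\rm out})(x^i)$.

**Step 1: clipping is inactive.** In Case I, Lemma 7 gives $\mathcal L(0)=o(1)$ and $\mathcal L\ge\hat P_0-0.02-o(1)$. The hypothesis forces $\hat P_0<1/3$, hence $P_0\le1/2$. In particular, $\|x\|$ is polynomially bounded in $n$. In both cases, up to negligible error,
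$$g^i=\kappa x^i+\gamma_i\nabla(G-\beta_i\hat\ell_{\rm out})(x^i).\tag{8}$$
Take the inner product with $x^i$. By (6) and Lemma 7,
$$\kappa\|x^i\|^2\le C\phi+C\phi\sqrt K\|x^i\|,$$
so $\|x^i\|\le CW$. By (4) and (5), the values of $P_1,P_2,P_3$ and of both linear forms at $x^i$ are $o(1)$. We may therefore drop all hats, at negligible cost in values and gradients.

**Step 2: the active energy is small.** At $x^i$, put
$$D_i=P_1+P_2+\frac\phi K\sum_j(1+s_j^4).$$
Then $|G|+|\ell_{\rm out}|\le CD_i$. Since $s^2-6s^3+3s^4-|s|\ge1+s^4-C$, we also have
$$\langle x^i,\nabla(G-\beta_i\ell_{\rm out})\rangle\ge D_i-C\phi.$$
Now (8) gives
$$\gamma_iD_i\le C\phi\gamma_i+\|g^i\|\|x^i\|-\kappa\|x^i\|^2+\nu\le C\phi\gamma_i+\frac{\|g^i\|^2}{4\kappa}+\nu.$$
Summing over $i$ and using $\kappa\ge\phi$,
$$\sum_i\gamma_iD_i\le C\phi.\tag{9}$$

**Step 3: no gate is partly open.** For $|h|\le1$ on the line, splitting $(\mathcal Gh)'(z)=\mathbb E[h(z+\xi)\xi]$ at $|\xi|=W$ gives $|(\mathcal Gh)'|\le W\mathcal G|h|+\nu$. Hence $|q'|,|b'|\le Wq+\nu$ and $|p'|\le Wp+\nu$. By (9), the derivative of the last sum of (2) in any $z_j$ is at most $CW\phi$ in absolute value.

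If $2W<|z_j|<4W$, then $\rho'(z_j)\ge1-\nu$. The $\rho$ term then contributes about $\phi W^2$, contradicting the small gradient. So every gate has $|z_j|\le2W$ or $|z_j|\ge4W$.

Let $i$ be the least index for which $|z_i|,\dots,|z_S|\le2W$. It exists because $z_S=0$. Then $\gamma_i\ge1-\nu$, and (9) gives $D_i\le C\phi$.

**Step 4: block $i$ transmits its signal.** Apply Cauchy–Schwarz along each stretch between $s_j$ and $s_{j+1}$. This gives
$$K^2\|x^i\|^2\le3\sum_js_j^2+2M\sum_l(w_l-w_{l+1})^2\le CKD_i/\phi\le CK.$$
So $\kappa\|x^i\|\le C\phi/W$. By (8), $\|\nabla(G-\beta_i\ell_{\rm out})(x^i)\|\le C\phi/W$.

Fix $0\le j\le K$, and differentiate in the direction $\dot w_l=(1-|l-jM|/M)_+$. In the $x$ coordinates this direction has norm at most $\sqrt3/K$. The quadratic terms telescope. With $s_{-1}=s_0$ and $s_{K+1}=s_K$, the derivative is
$$\frac\phi K\Big[3s_j(1-s_j)^2-s_{j-1}-s_{j+1}-\mathbf 1_{j=0}-\tfrac{\beta_i}{10}\mathbf 1_{j>K/2}\Big].$$
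The bracket is therefore $O(1/W)$, and
$$3s_j(1-s_j)^2\ge s_{j-1}+s_{j+1}+\mathbf 1_{j=0}-\tfrac16.\tag{10}$$
If the smallest $s_j$ is negative, then (10) gives $3s_j\ge2s_j-1/6$. So all $s_j\ge-1/6$.

The right side of (10) is thus at least $1/2$ whenever $j=0$ or $s_{j-1}>1$. But $3s(1-s)^2\le4/9$ for all $s\le1$. By induction, every $s_j>1$. Hence $\ell_{\rm out}(x^i)\ge\phi/20$.

**Step 5: the next gate feels a force.** Since $|z_i|\le2W$, the derivatives $p'(z_i)$ and $q'(z_i)$ are negligible, and $b'(z_i)=1/(3W)$ up to negligible error. Also $\rho'\ge-\nu$ everywhere. Therefore
$$\partial_{z_i}\mathcal L\le-\frac\phi{60W}+\nu<-\frac\phi{100W},$$
a contradiction. ∎

### A.9 Proof of Theorems 2 and 3

Let the method make $T\le SKM/2$ queries $\theta_1,\dots,\theta_T$ and output $\theta_{T+1}$. The function $\mathcal L$ has at most $2SKM$ variables. In dimension $d\ge3SKM$, we build a matrix $U$ with orthonormal columns, one for each variable, and answer queries for $\theta\mapsto\mathcal L(U^\top\theta)$.

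When $\theta_t$ arrives, choose the columns of level $t$ orthogonal to $\theta_1,\dots,\theta_t$ and to all earlier columns. After the output, choose all remaining columns, including the auxiliary ones, orthogonal to $\theta_1,\dots,\theta_{T+1}$ and to the earlier columns. The dimension is large enough for these choices.

Then $U^\top\theta_t$ is supported on levels below $t$. By Lemma 5, its value and gradient involve only columns already chosen. So the answers can be computed online, and they agree with the final function. At the output, $z_S$ and all auxiliary coordinates vanish, so Lemma 6 applies.

For Theorem 2, rescale to $B=\sigma=1$. Use Case I, with the largest even $n$ such that $1600\,n^{35}\ln^6n\le\Lambda$. Since $U^\top\xi$ is standard Gaussian, Lemma 4 gives an $F$ with $|F|\le1$ and $F_1(\theta)=-\mathcal L(U^\top\theta)/16$. By Lemma 6, the output either loses more than $1/64$ in fitness, or has gradient norm greater than $\phi/(1600W)\ge1/\Lambda$. Finally, $SKM=n^{53}=\Theta((\Lambda/\ln^6\Lambda)^{53/35})$ and $3SKM\le\Lambda^{53/35}$.

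For Theorem 3, use Case II and $f(\theta)=\mathcal L(U^\top\theta)/C\in\mathcal H$. Take the largest even $n$ such that $100C\,n^{15}\ln^6n\le1/\epsilon$. By Lemma 6, the output has gradient norm greater than $\epsilon$. Here $SKM=n^{23}=\Theta((\epsilon\ln^6(1/\epsilon))^{-23/15})$ and $3SKM\le\epsilon^{-23/15}$. ∎
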